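# Cross-Entropy Can Stall After Two Data Modes: A Lower Bound on Emergence in the Mildly Imbalanced Unconstrained Features Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent analyses of cross-entropy gradient flow suggest that, from small initialization, a two-layer linear network acquires the singular modes of its labels one group after another. We show that this process can stall after two modes, however many classes there are. The setting is the unconstrained features model with $K\ge4$ classes of nearly equal size. From initialization scale $\varepsilon$, the flows we construct fit every example in time $O(\log(1/\varepsilon))$, yet their third logit singular value stays below $\varepsilon^c$ until time $\exp(\varepsilon^{-c})$. Two is the smallest rank that can fit the data. We first prove this for fixed datasets whose three largest classes are tied and whose other sizes are distinct. There it holds on an open set of initial directions, and so with positive probability under Gaussian initialization. We then let the class sizes depend on $\varepsilon$ and obtain a probability exponentially close to one in the width. The constants depend on $K$ and on the imbalance, and are not explicit.

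## 1 Introduction

Under mean-squared-error (MSE) loss and spectral initialization of scale $\varepsilon$, a two-layer linear network learns each singular mode of its target at a time proportional to $\log(1/\varepsilon)$ (Saxe et al., 2014; Gidel et al., 2019). Weaker modes come later, but all arrive on this time scale.

Anonymous (2026) develops a cross-entropy (CE) counterpart in the unconstrained features model (UFM) with step-imbalanced classes. Along the regularization path, the majority, majority–minority and minority modes activate in turn. For gradient flow (GF) from spectral initialization, that paper proves that the majority mode comes first and observes the rest of the order numerically. It leaves random initialization and more general class sizes open.

We show that sequential emergence of all modes cannot be extended in both directions at once. If the first two modes already classify every example, the CE residual decays and the other modes almost stop growing. Our main task is to prove that GF can fit all $K$ classes inside that plane. We obtain the following results.

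- **Fixed data (Thm. 1).** Let the three largest classes have size $N$, and let the others fall short of $N$ by fixed, distinct amounts, with $N$ large. For an open set of initial directions, the data are fitted with two modes and no third mode appears before time $\exp(\varepsilon^{-c})$.
- **High probability (Thm. 2).** For every small $\varepsilon$, there is a nearly balanced dataset with $O(\log(1/\varepsilon))$ examples and no ties on which the same holds with probability $1-Ce^{-cd}$, under Gaussian initialization of width $d$.

The number of stalled modes, $K-3$ out of $K-1$, is the largest compatible with fitting the data.

**Closely related work.** For balanced classes, Garrod et al. (2025) prove convergence to neural collapse from Hadamard initialization. They also observe long stays near low-rank directions when some initial singular values are much smaller than the others. We impose no such disparity: in Thm. 1 the initial direction is fixed, and only its scale tends to zero.

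Planar classifiers are known to arise from a width constraint (Jiang et al., 2023) and from large depth (Garrod et al., 2026). Ours occur with two layers and arbitrarily large width, where the max-margin landscape is benign (Ji et al., 2022).

Li et al. (2020) and Jacot et al. (2021) describe small-initialization GF as a greedy low-rank procedure. We use their idea of a limiting orbit that leaves the origin, but their results do not determine the rank at which CE fits the data. In diagonal networks, Moroshko et al. (2020) show that *large* initialization postpones the asymptotic implicit bias. Here the delay grows as the initialization shrinks.

**Notation.** We write $\sigma_i$ for the $i$-th largest singular value, $\|\cdot\|$ for the Frobenius norm and $\mathbb S$ for the columnwise softmax. Bold letters are planar vectors. The positive constants $c,C$ may change between occurrences, and $\asymp$ means equality up to such constants.

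## 2 Problem Setup and Background

**Data.** Class $c\in\{1,\dots,K\}$ has $n_c$ examples. Put $n=\sum_cn_c$ and $N=\max_cn_c$. The one-hot label matrix is $Y\in\mathbb R^{K\times n}$. The simplex-encoded label (SEL) matrix is $\widehat Z=\Pi Y$, where $\Pi=I-\mathbf 1\mathbf 1^\top/K$ (Thrampoulidis et al., 2022). Its $K-1$ nonzero singular values lie between $\sqrt{\min_c n_c}$ and $\sqrt N$.

**Gradient flow.** The UFM (Mixon et al., 2020) has logits $Z=WH$, with $W\in\mathbb R^{K\times d}$ and $H\in\mathbb R^{d\times n}$. GF on the summed CE loss is
$$\dot W=GH^\top,\qquad \dot H=W^\top G,\qquad G=Y-\mathbb S(WH).\tag{1}$$
A *margin* is an example's correct logit minus one of its other logits.

**Stalling.** Let $L=\log(N^{1/4}/\varepsilon)$. A trajectory *stalls at two modes*, with constants $c,C$, if:

- **(a)** $\sigma_3(Z_t)\le\varepsilon^c$ for $0\le t\le\exp(\varepsilon^{-c})$;
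- **(b)** all margins are at least $1$ for $(L+C)/\sqrt N\le t\le\exp(\varepsilon^{-c})$.

Rank-one logits can strictly prefer at most two different classes. Hence (b) forces $\sigma_2(Z_t)\ge1/2$, and exactly two modes are present.

## 3 Technical Tool: Planar Orbits from the Origin

Multiply time by $\sqrt N$ and set $\Theta=N^{-1/4}\binom{W}{H^\top}$. Then (1) becomes
$$\dot\Theta=\mathcal G(\Theta)\Theta,\qquad \mathcal G=N^{-1/2}\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}.\tag{2}$$
We use this rescaled time in all lemmas and proofs.

If the features are constant within classes and all vectors lie in a plane, they remain so. Let $\mathbf w_c$ be $N^{-1/4}$ times the classifier of class $c$, and let $\mathbf h_c$ be $N^{1/4}$ times its feature. With weights $\nu_c=n_c/N$,
$$\dot{\mathbf w}_c=\nu_c\mathbf h_c-\sum_j\nu_jp_{c|j}\mathbf h_j,\qquad 
\dot{\mathbf h}_c=\mathbf w_c-\sum_jp_{j|c}\mathbf w_j,\qquad 
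p_{c|j}=\frac{e^{\mathbf w_c\cdot\mathbf h_j}}{\sum_ke^{\mathbf w_k\cdot\mathbf h_j}}.\tag{3}$$
This is GF for $-\sum_c\nu_c\log p_{c|c}$ in the norm $\|\Theta\|^2=\sum_c(|\mathbf w_c|^2+\nu_c|\mathbf h_c|^2)$. We allow real weights in $\{0\}\cup[1/2,1]$, and drop $\mathbf h_c$ when $\nu_c=0$.

Call the first three classes the *head* and the other $m=K-3$ the *tail*. If the tail classes have equal weights and equal vectors, they stay equal. We then say that the tail is *merged* and give its members the common index $0$.

Define the excess loss $\mathcal E=-\sum_c\nu_c\log\pi_c$, where $\pi_c=p_{c|c}$, except that $\pi_c=mp_{0|0}$ on a merged tail. A state is *terminal* if $\Lambda:=\log(1/(8K\mathcal E))>1$.

The next three lemmas are proved in App. A. The second adapts the smoothed-margin argument of Lyu & Li (2020).

**Lemma 1 (Escape).** *Let $\mathcal M(\Theta)$ be a smooth matrix function, with $\mathcal M(0)$ symmetric and of operator norm at most one. Let $\mathcal M(0)\Xi=\Xi$.*

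1. *The equation $\dot\Theta=\mathcal M(\Theta)\Theta$ has a unique solution with $\Theta(t)=e^t\Xi+O(e^{2t})$ as $t\to-\infty$, called the orbit of $\Xi$. It is smooth in $\Xi$ and in parameters that preserve the hypotheses, and the expansion may be differentiated in them.*
2. *Let $\Theta_k$ solve the equation with additive error $f_k$ on $[-T_k,S]$, where $T_k\to\infty$ and the orbit exists up to $S$. If $e^{T_k}\Theta_k(-T_k)\to\Xi$ and $\int e^{-t}\|f_k\|\,dt\to0$, then $e^{-t}(\Theta_k-\Theta)\to0$ uniformly. The error bound is needed only while $e^{-t}\|\Theta_k-\Theta\|\le1$.*

**Lemma 2 (Terminal phase).** *Let a solution of (3) be terminal at $t_0$. For $t\ge t_0$, all margins outside a merged group are at least $\Lambda$, and $\Lambda/\|\Theta\|^2$ and each $|\mathbf h_c|$ are nondecreasing. With $s=t-t_0+2$,*
$$\mathcal E\asymp\frac1{s\log s},\qquad\|\Theta\|^2\asymp\log s.$$
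*The constants are uniform in the weights and locally uniform in the state at $t_0$.*

**Lemma 3 (Stability).** *The difference $\Delta=\Theta-\Theta^\circ$ of two solutions of (2), or of (3), satisfies*
$$\tfrac d{dt}\|\Delta\|\le\tfrac12\|\mathcal G(\Theta)+\mathcal G(\Theta^\circ)\|_{\rm op}\|\Delta\|.$$
*If both have a merged tail, the coefficient can be replaced by $C\min\{1,\mathcal E+\mathcal E^\circ\}$. The same bounds hold for linearized flows. An additive error in the equation adds its norm to the right side.*

## 4 Gradient-flow Path

### 4.1 Fitting all classes in the plane

Give the head classes weight one. A *seed* is a state with $\mathbf w_i=\mathbf h_i=\mathbf s_i$ on the head, where $\mathbf s_1+\mathbf s_2+\mathbf s_3=0$, and with zero vectors on the tail. By Lemma 1, each seed has an orbit under (3).

First let all weights equal one, so that the tail is merged along the orbit. Call the seed *separating* if this orbit becomes terminal. The response of a tail class to a change in its weight is described by $z=(\mathbf x,\mathbf y)$, where
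$$\dot{\mathbf x}=\mathbf y-A\mathbf x+\mathbf h_0,\qquad\dot{\mathbf y}=\mathbf x-B\mathbf y,\qquad z=O(e^{2t})\ \text{ as }t\to-\infty.\tag{4}$$
Here $A=\sum_jp_{0|j}\mathbf h_j\mathbf h_j^\top$, and $B$ is the covariance of the $\mathbf w_j$ under $p_{\cdot|0}$. Sums run over all $K$ classes.

At late times on a separating orbit, put $\mathbf n=\mathbf h_0/|\mathbf h_0|$ and $z_u=(\mathbf x+\mathbf y)\cdot\mathbf n^\perp/\sqrt2$.

**Lemma 4 (Dichotomy).** *Fix a separating seed and $\gamma\in\{1/8,1/4\}$. There are $t_0,C$, locally uniform in the seed, with the following property. Replace the forcing $(\mathbf h_0,0)$ in (4) by any $f$ with $|f|\le Fe^{\gamma t}$. Then every solution on $[t_0,\infty)$ satisfies one of:*

- *(i) $|z(t)|\le C(|z(t_0)|+F)e^{\gamma t}$ for all $t\ge t_0$;*
- *(ii) $\dot z_u/z_u\to1$ and $|z|/|z_u|\to1$.*

Call a separating seed *sensitive* if the solution of (4) satisfies (ii).

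**Proposition 1.** *For every $K\ge4$, a sensitive seed exists.*

**Proposition 2.** *Fix a sensitive seed and distinct positive numbers $k_4,\dots,k_K$. For all sufficiently small $\eta>0$, its orbit with tail weights $\nu_c=1-\eta k_c$ has loss tending to zero.*

The geometry is as follows. Two head classes first move apart along one axis. The tail and the third head class then leave in opposite directions along the other axis. A slight tilt of the seed makes the tail leave off-center, and we show that this excites the unstable coordinate $z_u$ (App. B). Unequal weights then spread the tail along $\mathbf n^\perp$. Meanwhile the large feature component along $\mathbf n$ acts as a freely optimized bias, so this one direction suffices to separate all tail classes (App. C).

### 4.2 Emergence

**Theorem 1 (Fixed data).** *Let $K\ge4$, and let $k_4,\dots,k_K$ be distinct positive integers. For any sufficiently large $N$, take the class sizes*
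$$N,\ N,\ N,\ N-k_4,\ \dots,\ N-k_K.$$
*For every $d\ge2$, there are a nonempty open set $\mathcal U$ of pairs $(W,H)$ and constants $c,C,\varepsilon_0>0$ such that GF from $\varepsilon(W,H)$ stalls at two modes whenever $(W,H)\in\mathcal U$ and $\varepsilon<\varepsilon_0$. In particular, i.i.d. Gaussian initialization of scale $\varepsilon$ stalls with probability bounded away from zero as $\varepsilon\to0$.*

**Theorem 2 (High probability).** *Let $K\ge4$ and $R>1$. There are $c,C,\varepsilon_0>0$ such that, for each $\varepsilon<\varepsilon_0$, one can choose pairwise distinct class sizes with $N\le R\min_cn_c$ and $n\le C\log(1/\varepsilon)$ for which the following holds. For every $d\ge2$, GF from i.i.d. $\mathcal N(0,\varepsilon^2/d)$ entries stalls at two modes with probability at least $1-Ce^{-cd}$.*

The proofs are in App. D. When the planar orbit fits the data, the other directions still have size $\varepsilon^c$. By Lemmas 2 and 3, they can afterwards grow only by a power of $\log t$.

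**Distance from the SEL geometry.** Let $R$ bound the ratio of class sizes. Throughout the interval in (b), von Neumann's trace inequality gives
$$\frac{\langle Z_t,\widehat Z\rangle}{\|Z_t\|\,\|\widehat Z\|}\le\sqrt{\frac{2R}{K-1}}+O(\varepsilon^c).$$
With many classes, the logits therefore stay almost orthogonal to the SEL matrix for an exponentially long time.

## 5 Discussion

The analogy between CE and MSE emergence has a limit that is already reached under arbitrarily mild imbalance. For general class sizes and Gaussian initialization, one cannot guarantee even a third mode in time polynomial in $1/\varepsilon$.

Thm. 1 includes nearly step-shaped profiles. For even $K\ge6$, choose $K/2-3$ small deficits $k_c$ and cluster the other $K/2$ around a much larger value. Two majority modes then emerge, while the remaining majority modes, the majority–minority mode and all minority modes stall.

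Our results do not cover exact step imbalance with spectral initialization, so they are consistent with the theorems of Anonymous (2026). They bound a delay and leave the limit $t\to\infty$ undetermined. The required imbalance, scale and width come from limiting arguments and may be extreme. We have not proved a matching upper bound on the delay, or almost-sure stalling on a fixed dataset.

## References

- Anonymous. How cross-entropy learns data modes: Emergence and implicit bias in the unconstrained features model. Under review for ICLR 2027, 2026.
- C. Garrod, J. P. Keating, C. Thrampoulidis. Diagonalizing the softmax: Hadamard initialization for tractable cross-entropy dynamics. arXiv:2512.04006, 2025.
- C. Garrod, J. P. Keating, C. Thrampoulidis. The implicit bias of depth: From neural collapse to softmax codes. arXiv:2605.23087, 2026.
- G. Gidel, F. Bach, S. Lacoste-Julien. Implicit regularization of discrete gradient dynamics in linear neural networks. NeurIPS, 2019.
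- A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933, 2021.
- W. Ji, Y. Lu, Y. Zhang, Z. Deng, W. J. Su. An unconstrained layer-peeled perspective on neural collapse. ICLR, 2022.
- J. Jiang et al. Generalized neural collapse for a large number of classes. arXiv:2310.05351, 2023.
- Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. arXiv:2012.09839, 2020.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- D. G. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.
- E. Moroshko et al. Implicit bias in deep linear classification: Initialization scale vs training accuracy. arXiv:2007.06738, 2020.
- A. M. Saxe, J. L. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
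- R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. Annals of Mathematical Statistics 35, 1964.
- C. Thrampoulidis, G. R. Kini, V. Vakilian, T. Behnia. Imbalance trouble: Revisiting neural-collapse geometry. arXiv:2208.05512, 2022.

## A Basic Facts and Proofs of the Lemmas

A linear system has *rate at most* $r(t)$ if its solutions satisfy $\frac d{dt}|v|\le r(t)|v|$ in some fixed norm. We often use the bound
$$\lambda_{\max}\begin{pmatrix}-\kappa&b\\b&-\tilde\kappa\end{pmatrix}\le\min\{|b|,\ b^2/\kappa\}\qquad(\kappa,\tilde\kappa\ge0).\tag{5}$$
The nonlinear flows below are gradient flows of nonnegative functions. They therefore exist for all future times and have square-integrable speed.

**Proof of Lemma 1.** The orbit is the fixed point of
$$\Theta(t)=e^t\Xi+\int_{-\infty}^te^{(t-s)\mathcal M(0)}[\mathcal M(\Theta(s))-\mathcal M(0)]\Theta(s)\,ds.$$
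For suitable $C$ and large $T$, this map is a contraction on $\{\sup_{t\le-T}e^{-2t}\|\Theta-e^t\Xi\|\le C\}$, and it is smooth in the parameters. This gives part 1.

For part 2, the variable $U=e^{-t}\Theta$ solves
$$\dot U=(\mathcal M(0)-I)U+[\mathcal M(e^tU)-\mathcal M(0)]U.$$
The first matrix is negative semidefinite. On bounded sets, the second term has Lipschitz constant $Ce^t$, which is integrable on $(-\infty,S]$. Gronwall's inequality concludes. ∎

**Proof of Lemma 2.** Let $q_{cj}=(\mathbf w_c-\mathbf w_j)\cdot\mathbf h_c$, for $j$ outside the group of $c$. Since $-\log\pi_c\le2\mathcal E$, we have $e^{-q_{cj}}\le4K\mathcal E$ and $1-\pi_c\ge(1-\mathcal E)(-\log\pi_c)$. Thus $q_{cj}\ge\Lambda$, and $|\mathbf h_c|$ is nondecreasing by (3). Moreover,
$$\tfrac12\tfrac d{dt}\|\Theta\|^2=2\sum_{c,j}\nu_cp_{j|c}q_{cj}\ge2\mathcal E(1-\mathcal E)\log\tfrac1{4K\mathcal E}\ge2\mathcal E\Lambda.$$
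It follows that
$$\dot\Lambda=\|\dot\Theta\|^2/\mathcal E\ge2\Lambda\tfrac d{dt}\log\|\Theta\|\ge4\mathcal E\Lambda^2/\|\Theta\|^2.$$
So $\Lambda/\|\Theta\|^2$ is nondecreasing. It is bounded above because $q_{cj}\le C\|\Theta\|^2$. Together with $\|\dot\Theta\|\le C\mathcal E\|\Theta\|$, this gives $\frac d{dt}e^\Lambda\asymp\Lambda$. Integration yields both estimates. ∎

**Proof of Lemma 3.** Direct expansion gives
$$\langle\dot\Delta,\Delta\rangle=\tfrac12\langle(\mathcal G+\mathcal G^\circ)\Delta,\Delta\rangle+N^{-1}\langle G-G^\circ,Z-Z^\circ\rangle,$$
with the corresponding weighted sum for (3). The last term is nonpositive because CE is convex in the logits. For (3),
$$\langle\mathcal G\Delta,\Delta\rangle=2\sum_{c,j}\nu_cp_{j|c}(\Delta\mathbf w_c-\Delta\mathbf w_j)\cdot\Delta\mathbf h_c.$$
Terms within a merged tail vanish, and the other probabilities are at most $\min\{1,2\mathcal E\}$. ∎

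**Proof of Lemma 4.** By Lemma 2, $|\mathbf h_0|\to\infty$, while $A-\mathbf h_0\mathbf h_0^\top$, $B$ and $\dot{\mathbf n}$ tend to zero. Let $z_s$ be the norm of the three coordinates of $z$ orthogonal to $z_u$. In the frame $(\mathbf n,\mathbf n^\perp)$, (5) gives
$$|\dot z_u-z_u|\le\kappa(|z_u|+z_s)+|f|,\qquad\dot z_s\le\kappa(|z_u|+z_s)+|f|,$$
where $\kappa(t)\to0$. Choose $t_0\geq 0$ so that $\kappa\le0.01$ from then on, and put $r=z_s+10Fe^{\gamma t}$.

If $|z_u|\le r$ at all times, then $\dot z_s\le0.02z_s+1.1Fe^{\gamma t}$, which gives (i).

Otherwise, whenever $|z_u|>r$ we have $\frac d{dt}|z_u|\ge0.88|z_u|$ and $\dot r\le2\kappa|z_u|+0.35r$. Hence
$$\tfrac d{dt}(r/|z_u|)\le2\kappa-0.53\,r/|z_u|.$$
The ratio stays below one and tends to zero, which gives (ii). ∎

## B Proof of Proposition 1

All weights equal one. Name the head classes $+,-,*$ and take
$$\mathbf s_\pm=(\delta,\theta\pm1),\qquad\mathbf s_*=-2(\delta,\theta).$$
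The subscript $\mathrm p$ denotes the average over the pair $\pm$. A prime denotes $\partial_\theta$ at $\theta=0$. Constants do not depend on $\delta$ unless marked.

Swapping the pair and reflecting the second coordinate sends $\theta$ to $-\theta$. So at $\theta=0$, the vectors of classes $*$ and $0$ lie on the first axis, as do $\mathbf x$ and $\mathbf y$. Plain letters denote first coordinates. The second coordinates of $\mathbf w_\pm$ and $\mathbf h_\pm$ equal $\pm a(t)$, where $\dot a=a(1-p_{+|+}+p_{-|+})>0$.

We show that for small $\delta>0$, the seed with $\theta=0$ is separating and $z'$ grows exponentially. Section B.6 deduces the proposition.

### B.1 The pair orbit

Let $\delta=\theta=0$. All first coordinates vanish. With $q=1/(2\cosh a^2+K-2)$,
$$\dot a=aq(K-2+2e^{-a^2}).$$
Hence $a^2\sim\log t$ and $q\asymp1/(t\log t)$ as $t\to\infty$.

Consider the derivative of the orbit in $\delta$, which has only first coordinates, or in $\theta$, which has only second coordinates. Write $(\alpha_c,\beta_c)$ for the derivative of $(\mathbf w_c,\mathbf h_c)$. Put $\kappa=0$ in the first case and $\kappa=2a^2/K$ in the second. Linearizing (3), the differences $D=\alpha_0-\alpha_*$ and $E=\beta_0-\beta_*$ solve
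$$\dot D=E-Kq\kappa D,\qquad\dot E=D-\kappa E.\tag{6}$$
Let bars denote averages over the $K-2$ classes outside the pair. Since $\sum_c\mathbf w_c=0$, we have $2\alpha_{\rm p}=-(K-2)\bar\alpha$. For $t\ge1$, up to errors $O(t^{-1}(|\bar\alpha|+|\beta_{\rm p}|))$,
$$\dot{\bar\alpha}=\tfrac2K\bar\beta,\qquad\dot{\bar\beta}=\bar\alpha-\kappa\bar\beta,\qquad\dot\beta_{\rm p}=0.\tag{7}$$
On the pair orbit $z=0$. Its derivative therefore solves (6) with forcing $(\beta_0,0)$.

*Derivative in $\delta$.* Here $D=E=2e^t$, while (7) has rate at most $\sqrt{2/K}+o(1)<1$. Thus $e^{-t}\partial_\delta\Theta$ converges to the state $\Xi_1$ given by
$$w_0=h_0=\tfrac2{m+1},\qquad w_*=h_*=-\tfrac{2m}{m+1},\qquad w_{\rm p}=h_{\rm p}=0.$$
It follows that $\partial_\delta x$ and $\partial_\delta y$ are both asymptotic to $te^t/(m+1)$.

*Derivative in $\theta$.* System (6) preserves positivity, so $D,E>0$. The ratio $\varrho=\kappa E/D$ satisfies
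$$\dot\varrho=\kappa(1-\varrho)-\varrho^2/\kappa+o(1)\varrho.$$
Hence $\varrho\to1$ and $\dot D/D\sim1/\kappa$. By (5), system (7) has rate at most $(2/K+o(1))/\kappa$, so its solution is $o(D/\kappa)$. Therefore
$$\alpha_0-\alpha_{\rm p}\sim\frac D{m+1},\qquad\|\Theta'\|+a^2(|\beta_0|+|\beta_*|)\le CD,\qquad|z'|\le CtD.\tag{8}$$
For the last bound, note that by positivity the propagator of (6) from $s$ to $t$ maps $(1,0)$ to a vector at most $(D(t),E(t))/D(s)$.

### B.2 Switching on $\delta$

Let $\ell=\log(1/\delta)$, $\tau=(\log\log\ell)^2$ and $t_1=\ell-\tau$. From now on, $a$ denotes the constant $a(t_1)$ of the pair orbit. Thus $a^2\sim\log\ell$ and $\tau\asymp\log^2a$ as $\delta\to0$. In particular, $e^{-\tau}$ is smaller than every fixed power of $1/a$.

Within distance one of the pair orbit, for $0\le t\le t_1$, the relevant derivatives of the equations are $O(a^C)$. Variation of constants gives
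$$\begin{aligned}
\Theta-\Theta|_{\delta=0}-\delta\,\partial_\delta\Theta&=O(a^C\delta^2e^{2t}),&\qquad z-\delta\,\partial_\delta z&=O(a^C\ell\delta^2e^{2t}),\\
\Theta'-\Theta'|_{\delta=0}&=O(a^C\delta e^tD),& z'-z'|_{\delta=0}&=O(a^C\ell\delta e^tD).
\end{aligned}$$
Indeed, each remainder is forced by terms of the displayed order. In the first row, the forcing grows at rate $2$, and the linearization has rate at most $1+o(1)$ by Lemma 3 and (5). In the second row, the forcing eventually grows at rate at least $1$. By symmetry, the linearization there consists of (6), (7) and opposite first-coordinate displacements of the pair, all of which have rate $o(1)$. The estimates close because $a^C\delta e^{t_1}=a^Ce^{-\tau}\to0$.

We next pass to a moving frame. Let $\mathbf e$ be the unit vector along $\mathbf w_+-\mathbf w_-$. Let $\mathbf e^\perp$ be the unit normal that equals the first basis vector at $\theta=0$. Redefine
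$$\alpha_c=(\mathbf e\cdot\mathbf w_c)',\qquad\beta_c=(\mathbf e\cdot\mathbf h_c)',\qquad\tilde z=(\tilde x,\tilde y)=(\mathbf e\cdot\mathbf x,\ \mathbf e\cdot\mathbf y)'.$$
Since $\mathbf e'=0$ when $\delta=0$, this change preserves (8) at $t_1$.

Divide all $\theta$-derivatives by the constant $(\alpha_{\rm p}-\alpha_0)(t_1)$, and use the time $s=t-\ell$. At $s=-\tau$, the first coordinates of the state equal $e^{-\tau}(\Xi_1+o(1))$, and
$$\alpha_0-\alpha_{\rm p}=-1,\quad\|\Theta'\|+a^2(|\beta_0|+|\beta_*|)\le C,\quad x\asymp y\asymp\ell e^{-\tau},\quad|\tilde z|\le C\ell.\tag{9}$$

### B.3 Separation along the first axis

Call $[-\tau,a^3]$ the *window*, and call a quantity *negligible* if it is $O(e^{-ca^2})$.

Suppose that all first coordinates are at most $a$ in size, that $|h_{\rm p}|\le a^{-2}$, and that the pair's second coordinates are within $a^{-2}$ of $\pm a$. Then the pair's examples have margins at least $a^2-1$, so their residuals are negligible. Hence $\mathbf h_\pm$ and the second coordinates of $\mathbf w_\pm$ move at negligible speed. Up to negligible error, the remaining variables follow the *line flow*: the one-dimensional version of (3) with $\nu_\pm=0$. The bounds below show that the supposition holds throughout the window.

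Along the line-flow orbit of $\Xi_1$, the inequalities
$$w_*<w_{\rm p}<w_0,\qquad h_*<0<h_0$$
persist. While they hold, $h_0$ and $|h_*|$ increase. If $w_0-w_{\rm p}$ or $w_{\rm p}-w_*$ reached zero, its derivative there would be $h_0>0$ or $|h_*|>0$, which is impossible. Moreover,
$$\dot w_0\ge h_0(1-mp_{0|0}),\qquad-\dot w_*\ge|h_*|(1-p_{*|*}).$$
The speed is square-integrable, so both error probabilities tend to zero along a sequence of times. This orbit is therefore terminal at some time $s_0\ge2$.

By Lemma 1, the true orbit follows it on $[-\tau,s_0]$, has $h_0>0$ there, and is terminal at $s_0$. **Thus the seed with $\theta=0$ is separating for small $\delta$.**

Restart the line flow from the true state at $s_0$. By Lemmas 2 and 3, it stays negligibly close to the true orbit up to time $a^3$. Lemma 2 bounds its coordinates by $C\sqrt{\log s}$ and its margins below by $c\log s$. Hence, on $[s_0,a^3]$,
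$$h_0\asymp|h_*|\asymp w_0-w_{\rm p}\asymp w_{\rm p}-w_*\asymp\sqrt{\log s}.\tag{10}$$

Let $P_c=p_{+|c}+p_{-|c}$. In the line flow, the ordering above gives
$$\dot w_0-\dot w_{\rm p}\le h_0(1-mp_{0|0}+mp_{+|0})\le Ch_0P_0,\qquad\dot h_0\le CP_0\sqrt{\log s}.$$
Since $P_0\asymp e^{-(w_0-w_{\rm p})h_0}$, the derivative of $e^{(w_0-w_{\rm p})h_0}$ is at most $C\log s$. So $P_0\ge c/(s\log s)$. The same argument applies to $P_*$, and Lemma 2 gives matching upper bounds.

Define $P(s)=1/(s\log s)$ for $s\ge2$, and $P(s)=1$ otherwise. Using (10) for the cross probabilities, we have throughout the window
$$P_0\asymp P_*\asymp P,\qquad p_{*|0}+p_{0|*}\le C\max\{s,1\}^{-c}P,\qquad\int_{-\tau}^{a^3}P\,ds\le C\tau.\tag{11}$$
Lemma 3 now gives $\|\Theta'\|\le e^{C\tau}$ there. The pair's examples therefore also contribute negligibly to the differentiated equations.

### B.4 The effect of the tilt

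Put $\zeta_c=a^2\beta_c$ for $c\in\{0,*\}$, and $\omega=(\dot{\mathbf e}\cdot\mathbf e^\perp)'$. We omit negligible terms in this subsection.

We have $p_{+|c}-p_{-|c}=P_c\tanh(a\,\mathbf e\cdot\mathbf h_c)$. Differentiating (3) in the moving frame gives
$$\begin{aligned}
\omega&=-(mP_0\zeta_0h_0+P_*\zeta_*h_*)/(2a^2),\\
a^{-2}\dot\zeta_0&=P_0(\alpha_0-\alpha_{\rm p}-\zeta_0)+p_{*|0}(\alpha_0-\alpha_*)+\omega h_0,\\
a^{-2}\dot\zeta_*&=P_*(\alpha_*-\alpha_{\rm p}-\zeta_*)+mp_{0|*}(\alpha_*-\alpha_0)+\omega h_*.
\end{aligned}$$
For $j\in\{0,*,\mathrm p\}$, the derivative $\dot\alpha_j$ equals $\omega w_j$ plus a combination of $\beta_0,\beta_*$ with coefficients $O(P)$. So both $|\dot\alpha_j|$ and $|\omega h_c|$ are at most $Ca^{-2}P|\zeta|\log a$.

While the $\alpha_j$ are bounded, the damping terms $-P_c\zeta_c$ keep $\max_c|\zeta_c|$ bounded. By (11), the $\alpha_j$ then change by only $O(a^{-2}\tau\log a)$. Both bounds thus hold on the whole window.

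For $s\ge a^{1/8}$, it follows that
$$\dot\zeta_0=-a^2P_0\big(\zeta_0+1+O(a^{-c})\big).$$
The integral of $a^2P_0$ over $[a^{1/8},a^{1/4}]$ is at least $ca^2$. We conclude that on $[a^{1/4},a^3]$,
$$\zeta_0=-1+O(a^{-c}),\qquad\alpha_0-\alpha_{\rm p}-\zeta_0=O(a^{-c}).\tag{12}$$

### B.5 Exponential growth of $z'$

**First coordinates.** At $\theta=0$, (4) reads $\dot x=y-A_{11}x+h_0$ and $\dot y=x-B_{11}y$. Both variables stay positive. Up to any fixed time the coefficients are bounded, so (9) gives $\ell e^{-C\tau}\le x,y\le\ell e^{C\tau}$. These values exceed every fixed power of $a$.

On $[s_0,a^3]$, we have $A_{11}\asymp\log s$ and $B_{11}=O(1/s)$. The ratio $\varrho=x/y$ solves
$$\dot\varrho=1+h_0/y-(A_{11}-B_{11})\varrho-\varrho^2,$$
and $\dot y/y=\varrho-B_{11}$. Hence, from some fixed time up to $a^3$,
$$cy/\log s\le x\le Cy,\qquad\dot y\ge cy/\log s.\tag{13}$$

**The forcing.** Differentiating (4) in the moving frame gives
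$$\dot{\tilde x}=\tilde y-A_{22}\tilde x+F_1,\qquad\dot{\tilde y}=\tilde x-B_{22}\tilde y+F_2,$$
$$F_1=\beta_0+\big(\omega-(\mathbf e^\top A\mathbf e^\perp)'\big)x,\qquad F_2=\big(\omega-(\mathbf e^\top B\mathbf e^\perp)'\big)y.$$
On the window, $A_{22}$ is negligible and $B_{22}\asymp a^2P$. Put $\psi=\sum_jp_{j|0}w_j$. Up to negligible terms,
$$\begin{aligned}
(\mathbf e^\top A\mathbf e^\perp)'&=mp_{0|0}\beta_0h_0+p_{0|*}\beta_*h_*,\\
(\mathbf e^\top B\mathbf e^\perp)'&=P_0(\zeta_0+\alpha_{\rm p}-\alpha_0)(w_{\rm p}-\psi)+p_{*|0}(\alpha_*-\alpha_0)(w_*-\psi).
\end{aligned}$$
By (10)–(13), on $[a^{1/4},a^3]$,
$$F_1=(1+o(1))\frac{h_0x}{a^2}\ge\frac{cy}{a^2\log a},\qquad|F_2|\le a^{-c}Py.\tag{14}$$

Elsewhere we use the crude bound $|F|\le C\|\Theta\|^3\|\Theta'\|(1+|z|)$. For $s\le a^{1/4}$, it gives $|F|\le e^{C\tau}y(a^{1/4})$.

Put $s_*=a^3/2$. For $s\ge s_*$, the monotonicity statements of Lemma 2 give $\mathcal E\|\Theta\|^2\le C/a$ and $h_0^2\ge c\log a$. Thus $A_{22},B_{22}\le C/a$ and $A_{11}\ge c\log a$. By Lemma 3 and (5), the bounds on $\|\Theta\|$, $\|\Theta'\|$ and $|z|$ then grow at rate $o(1)$ as $\delta\to0$. Therefore
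$$|F(s)|\le e^{C\tau}y(s_*)e^{(s-s_*)/10}\qquad(s\ge s_*).\tag{15}$$

**The adjoint solution.** Fix $T>a^3$ and solve backward
$$-\dot\lambda_1=\lambda_2-A_{22}\lambda_1,\qquad-\dot\lambda_2=\lambda_1-B_{22}\lambda_2,\qquad\lambda(T)=(1,1).$$
Then $\lambda$ is positive, and
$$(\tilde x+\tilde y)(T)=\lambda(-\tau)\cdot\tilde z(-\tau)+\int_{-\tau}^T\lambda\cdot F\,ds.\tag{16}$$
The ratio $r=\lambda_2/\lambda_1$ satisfies $-\dot r=1-(B_{22}-A_{22})r-r^2$, so $r\le2$.

On $[a^{1/4},a^3]$ we also have $r\le\bar r:=C_1/(a^2P)$, where $C_1$ is chosen so that $B_{22}\bar r\ge2$. This inequality holds at $s=a^3$. It cannot fail backward in time, because at a contact point $-\dot r\le-1+o(1)$, whereas $\dot{\bar r}=o(1)$. Combining these bounds with (14),
$$\lambda\cdot F\ge a^{-3}|\lambda|\,y>0\qquad\text{on }[a^{1/4},a^3].\tag{17}$$

It remains to dominate the other contributions to (16).

- *Early times.* By (5), the adjoint system has backward rate at most $1/B_{22}$, whose integral over $[-\tau,a^{1/2}]$ is $o(1)$. Let $I=[a^{1/2}-1,a^{1/2}]$. The initial term and the integral up to $a^{1/4}$ have total size at most $e^{C\tau}y(a^{1/4})\min_I|\lambda|$. By (13), $y\ge e^{a^{0.4}}y(a^{1/4})$ on $I$. So the integral of (17) over $I$ exceeds this total.
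- *Late times.* After $s_*$, the sum $\lambda_1+\lambda_2$ decays at a rate between $0.9$ and $1$. By (15), the integral beyond $a^3$ has size at most $e^{C\tau-0.4a^3}|\lambda(s_*)|y(s_*)$. The interval $[s_*,s_*+1]$ contributes at least $ca^{-3}|\lambda(s_*)|y(s_*)$, which is much larger.

Fix a sufficiently small $\delta$. Since $|\lambda(s_*)|\ge e^{0.9(T-s_*)}$, we obtain $(\tilde x+\tilde y)(T)\ge c_\delta e^{0.9T}$. Returning to the fixed frame changes this by $O(\|\Theta'\||z|)=O_\delta(e^{T/10})$. Hence, for all large $t$,
$$|z'(t)|\ge c_\delta e^{0.9t}.\tag{18}$$

### B.6 A sensitive seed

Keep $\delta$ fixed, and let constants depend on it. For small $\theta$, the seeds are separating by continuity. Suppose that none of them is sensitive. Lemma 4 then gives $|z^\theta|\le Ce^{t/8}$, uniformly in $\theta$. Lemmas 2 and 3 give $\|\Theta^\theta-\Theta^0\|\le C|\theta|(\log t)^C$.

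The quotient $(z^\theta-z^0)/\theta$ therefore solves the system (4) of the orbit $\theta=0$, with forcing at most $Ce^{t/4}$ and bounded value at $t_0$. Alternative (ii) is impossible, because the quotient is $O_\theta(e^{t/8})$. Alternative (i) bounds it by $Ce^{t/4}$, uniformly in $\theta$. Letting $\theta\to0$ contradicts (18). ∎

## C Proof of Proposition 2

By Lemma 2, it suffices to make the full loss small at one time. For $m=1$, this follows from separation and continuity. Assume $m\ge2$.

Let $\Theta^\eta$ be the orbit with weights $\nu_c=1-\eta k_c$. Put $\xi_c=\bar k-k_c$, where $\bar k$ is the mean of the $k_c$. The vector $\xi$ has distinct entries and zero sum.

### C.1 The linear stage

Differentiate (3) at $\eta=0$. The deviation of tail class $c$ from the tail average has derivative $\xi_cz$. The rest of $\partial_\eta\Theta$ has a merged tail and forcing $O(\|\Theta^0\|)$, so it is $O(t^2)$ by Lemmas 2 and 3.

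Put $\rho(t)=|\mathbf h_0(t)|$ on the orbit $\Theta^0$. Eventually $\rho$ is nondecreasing, $\rho\asymp\|\Theta^0\|\asymp\sqrt{\log t}$, and $|z_u|$ grows at rate at least $0.9$. Let $t_1$ be the late time at which $\eta|z_u|=\rho^{-4}$. Then $t_1\to\infty$ as $\eta\to0$.

Along $\Theta^0$, the residual converges to the centering projection on the tail. By Lemma 3, the full linearization eventually has rate at most $1.1$. The second derivatives of the vector field are $O(\rho^3)$, and $z_u^2$ grows at rate at least $1.8$. Variation of constants gives, at late times up to $t_1$,
$$\|\Theta^\eta-\Theta^0-\eta\,\partial_\eta\Theta\|\le C\rho^3(\eta z_u)^2.$$
This estimate closes because $\rho^3\eta|z_u|\le1/\rho(t_1)\to0$.

Freeze $\rho$ and $\mathbf n$ at $t_1$. For the tail of $\Theta^\eta$, write
$$\mathbf w_c=\bar{\mathbf w}+\rho^{-1}b_c\mathbf n+u_c\mathbf n^\perp,\qquad\mathbf h_c=\rho(1+r_c)\mathbf n+v_c\mathbf n^\perp,$$
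where $\bar{\mathbf w}$ is the tail average. Use sensitivity, and orient $\mathbf n^\perp$ suitably. At $t_1$, with $\delta_1=\rho^{-4}/\sqrt2$,
$$u=\delta_1(\xi+o(1)),\qquad v=\delta_1(\xi+o(1)),\qquad|b|+|r|=O(\rho^{-3}).$$

### C.2 Reduction to an optimized bias

Fix $S$, and consider the next $\log(1/\delta_1)+S$ units of time. The loss is bounded, so the state moves by $O(\sqrt{\log\rho})$. All margins other than those between two tail classes therefore stay above $c\rho^2$. Also, $\eta\le Ce^{-0.9t_1}\le e^{-c\rho^2}$.

Up to errors $O(e^{-c\rho^2})$, (3) becomes
$$\dot u=Qv,\qquad\dot v=Q^\top u,\qquad\dot b=\rho^2Q(\mathbf 1+r),\qquad\dot r=\rho^{-2}Q^\top b,$$
where $Q=I-\mathbb S\big(b(\mathbf 1+r)^\top+uv^\top\big)$.

Let $\Phi(b,u,v)$ be the CE loss of the logits $b\mathbf 1^\top+uv^\top$ with labels $I_m$. As a function of $b\in\mathbf 1^\perp$, it is coercive and has positive definite Hessian. It thus has a smooth minimizer $b^*(u,v)$, with $b^*(0,0)=0$.

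While $(u,v)$ is bounded and $|b-b^*|\le1$, we have $|r|=O(\rho^{-2}\log\rho)$ and $\dot b=-\rho^2(\nabla_b\Phi+O(|r|))$. Strong convexity on bounded sets gives
$$\tfrac d{dt}|b-b^*|\le-c\rho^2|b-b^*|+C\log\rho.$$
Hence $|b-b^*|=O(1/\rho)$, and $Q=I-P^*+O(1/\rho)$, where $P^*=\mathbb S(b^*\mathbf 1^\top+uv^\top)$.

The time interval has length $O(\log\rho)$, so Lemma 1 applies. At the end of the interval, $(u,v)$ converges as $\eta\to0$ to the value at time $S$ of the orbit of $(\xi,\xi)$ under
$$\dot u=(I-P^*)v,\qquad\dot v=(I-P^*)^\top u.\tag{19}$$
This is GF for $\Phi^*=\min_b\Phi$. The full loss converges to the corresponding value of $\Phi^*$. It remains to show that $\Phi^*\to0$ along (19).

### C.3 The tail separates

Optimality of $b^*$ says that $P^*$ is doubly stochastic. A positive matrix has a unique doubly stochastic rescaling of its rows and columns (Sinkhorn, 1964). So exchanging $u$ and $v$ transposes $P^*$, and the orbit satisfies $u=v$. Consequently,
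$$P^*_{cj}=\phi_c\phi_je^{-(u_c-u_j)^2/2},\qquad\dot u_c=\sum_jP^*_{cj}(u_c-u_j).$$
The diagonal entries give $\phi_c\le1$, and the row sums then give $\phi_c\ge1/m$. In particular, the speeds are bounded.

Let $\mu(y)$ be the mean of the $u_j$ under weights proportional to $\phi_je^{-(y-u_j)^2/2}$. Its derivative in $y$ is the corresponding variance. Every $u_c$ solves the same equation $\dot y=y-\mu(y)$. The points are distinct at very negative times, so they never meet.

Let $g$ be a gap between consecutive points. By symmetry of $P^*$, the velocities of the points to its right sum to at least $m^{-2}ge^{-g^2/2}$. Hence $\int^\infty g^2e^{-g^2}\,dt<\infty$. Since $g$ is Lipschitz in time, each gap tends either to $0$ or to $\infty$.

Suppose some gap $g$ tends to zero. Then the distance from a point in that gap to each $u_j$ tends to $0$ or to $\infty$. The variance $d\mu/dy$ thus tends to zero uniformly on the gap. Eventually $\dot g\ge g/2$, a contradiction.

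All gaps therefore diverge, so $P^*\to I$ and $\Phi^*\to0$. Choose $S$ large and then $\eta$ small. ∎

## D Proof of Theorems 1 and 2

### D.1 Choice of data and initialization

Fix weights $\nu$ given by Propositions 1 and 2. Let $\mathcal V$ be the plane of zero-sum vectors supported on the head. It is the top eigenspace of $\Pi\operatorname{diag}(\nu)\Pi$, with eigenvalue one. An orthonormal basis of $\mathcal V$ identifies seeds with $2\times2$ matrices.

Let $\mathcal F$ be the set of seeds whose orbit has loss tending to zero. It is nonempty, and it is open by Lemmas 1 and 2. It is invariant under positive scaling and under orthogonal maps of the feature plane. Its elements are invertible, since rank one cannot fit three classes. Thus $\mathcal F$ contains a positive definite matrix.

Let $\Pi_2$ project onto the top two eigenvectors of $\mathcal G_0=\mathcal G(0)$. These eigenvectors are constant within classes. Let $\Gamma\in\mathbb R^{2\times d}$ contain the coordinates of $e^L\Pi_2\Theta_0$.

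**For Theorem 1,** take $\eta=1/N$, put $J=0$, and let $\mathcal K\subset\mathcal F$ be a compact neighborhood of a positive definite seed. The matrix $\Gamma$ is a surjective linear function of the initial direction $(W,H)$. Choose a nonempty bounded open set $\mathcal U$ on which $(\Gamma\Gamma^\top)^{1/2}\in\mathcal K$.

**For Theorem 2,** take $\eta$ small enough that $\min_c\nu_c>1/R$. For $\mu\in\mathbb R^3$, let $J(\mu)$ be half the compression of $\operatorname{diag}(\mu)$ to $\mathcal V$. If $J(\mu)=0$, then $\mu_i+\mu_j=0$ for all $i\ne j$, so $\mu=0$. Hence $J$ maps onto the symmetric $2\times2$ matrices.

By openness and scale invariance, we can choose distinct rationals $\mu_i$, with minimum zero, such that $J=J(\mu)$ satisfies $e^{-J}\in\mathcal F$. Let $\mathcal K\subset\mathcal F$ be a compact neighborhood of $e^{-J}$. With $b$ a common denominator of the $\mu_i$, set
$$N=\lceil b\log(1/\varepsilon)\rceil,\qquad n_i=N-b\mu_i\quad(i\le3),\qquad n_c=\lfloor N\nu_c\rfloor\quad(c\ge4).$$
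For small $\varepsilon$, these sizes meet the requirements of the theorem.

We have $n_i/N=1-\mu_i/L+o(1/L)$ on the head, and $n_c/N=\nu_c+O(1/L)$ on the tail. First-order perturbation of an isolated eigenspace shows that $\mathcal G_0$ acts on its top plane as $I-J/L+o(1/L)$, in an orthonormal basis converging to the seed basis.

In that basis, $\Gamma$ has i.i.d. $\mathcal N(0,1/d)$ entries. By chi-square concentration, with probability at least $1-Ce^{-cd}$,
$$(e^{-J}\Gamma\Gamma^\top e^{-J})^{1/2}\in\mathcal K,\qquad\|\Theta_0\|\le C\sqrt L\,e^{-L}.\tag{20}$$

Condition (20) also holds on $\mathcal U$ in Theorem 1. In both cases, the eigenvalues of $\mathcal G_0$ after the first two are at most $1-c_0$, for a fixed $c_0\in(0,1)$. The rest of the proof is deterministic and uniform over (20).

### D.2 Shadowing a rank-two trajectory

Let $\Theta^\circ$ solve (2) from $\Pi_2\Theta_0$, and put $\Delta=\Theta-\Theta^\circ$. After a rotation of $\mathbb R^d$, $\Theta^\circ$ is a solution of the planar system (3). Its logits $Z^\circ$ have rank at most two at all times.

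Since softmax is Lipschitz,
$$\|\mathcal G(\Theta)-\mathcal G(\Theta^\circ)\|_{\rm op}\le C(\|\Theta\|+\|\Theta^\circ\|)\|\Delta\|,$$
with $C$ independent of $N$ and $d$. Up to time $t_*=L-\sqrt L$, both solutions therefore have norm at most $C\sqrt L\,e^{t-L}$. Variation of constants gives
$$\Theta^\circ(t_*)=e^{-\sqrt L}\big(e^{-J}\Gamma+o(1)\big)$$
and
$$\|\Delta(t)\|\le e^{(1-c_0)t}\|\Delta(0)\|+CL\int_0^te^{t-s}e^{2(s-L)}\|\Delta(s)\|\,ds.$$
The second inequality implies $\|\Delta(t)\|\le2e^{(1-c_0)t}\|\Delta(0)\|$ for $t\le t_*$.

By compactness, there is a time $S$ at which every orbit from $\mathcal K$ has $\Lambda>4$. The actual weights differ from $\nu$ by $O(1/L)$, and $[t_*,L+S]$ has length $O(\sqrt L)$. Lemma 1 thus shows that, for small $\varepsilon$, $\Theta^\circ$ is bounded up to time $L+S$ and has $\Lambda>3$ at that time.

Since $\|\mathcal G\|_{\rm op}\le C$, Lemma 3 shows that $\|\Delta\|$ grows by at most a factor $e^{C\sqrt L}$ on this interval. So $\|\Delta\|\le\varepsilon^{c_0/2}$ up to time $L+S$.

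Now let $t\ge L+S$. While $\|Z-Z^\circ\|\le1$, each error probability of the true flow is at most $e^2$ times that of $\Theta^\circ$. Hence
$$\|\mathcal G(\Theta)\|_{\rm op}+\|\mathcal G(\Theta^\circ)\|_{\rm op}\le C\mathcal E^\circ.$$
Lemma 2 bounds the integral of $\mathcal E^\circ$ by $C\log\log t$. Lemma 3 then gives $\|\Delta(t)\|\le\varepsilon^{c_0/2}(\log t)^C$. Therefore, on both time ranges,
$$\|Z-Z^\circ\|\le\sqrt N\,\|\Delta\|\,(2\|\Theta^\circ\|+\|\Delta\|)\le\varepsilon^{c_0/3}\big(\log(t+3)\big)^{C}.$$

For small $c>0$, the right side is at most $\varepsilon^c<1$ whenever $t\le\sqrt N\exp(\varepsilon^{-c})$. The estimate thus holds on that whole interval. Since $Z^\circ$ has rank at most two, we get $\sigma_3(Z)\le\varepsilon^c$. The margins of $Z^\circ$ exceed $3$ after time $L+S$, so those of $Z$ exceed $1$. Dividing time by $\sqrt N$ gives (a) and (b). ∎
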